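# Discriminative Optimization under Noise: Greedy Regression Attains the Optimal First-Order Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse problems are usually solved by choosing a cost function and then an algorithm to minimize it. Discriminative Optimization (DO) avoids both choices. It learns a sequence of updates from histograms of residuals, one ridge regression at a time. Its existing guarantee concerns the training error and assumes an update that always points toward the ground truth. This paper determines the error that DO reaches on unseen noisy instances. We consider high-dimensional linear inverse problems with a rotationally invariant matrix of any bounded spectrum. The signal and the noise may have any distributions of finite positive variance, including sparse signals and gross outliers. We prove that DO with momentum converges to the smallest error achievable by any first-order method, which is the error of Bayes-optimal vector approximate message passing. One labeled instance, any positive ridge weight, and two randomly placed bins suffice. The method is told neither the distributions nor the spectrum, and it has no built-in Onsager correction. Without momentum, DO reaches the same error for log-concave signals if the noise is log-concave, or if the noise is smooth and there are enough measurements per unknown.

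**Index Terms:** Optimization, supervised descent, inverse problems, robust estimation, approximate message passing.

## 1 Introduction

Many estimation tasks in vision and imaging are posed as the minimization of a cost function. This raises two difficulties: *(i)* the most accurate cost depends on the signal and noise distributions, which are rarely known, and *(ii)* with outliers or sparse signals that cost is typically nonconvex, so a local search may miss the intended solution.

Consider recovering $\mathbf x_*\in\mathbb R^p$ from $J$ measurements
$$\mathbf y=\mathbf A\mathbf x_*+\mathbf w,\tag{1}$$
where $J$ is comparable to $p$. Here even the true negative log-likelihood is not the best penalty [4], and all convex regularizers can be strictly suboptimal [7]. The best known efficient methods are message passing algorithms. They need denoisers matched to both distributions, and correction terms matched to the ensemble of $\mathbf A$.

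Vongkulbhisal, De la Torre, and Costeira [1] proposed a much simpler approach, called Discriminative Optimization (DO). At each stage, DO bins the current residuals, regresses the remaining error on the resulting features, applies the fitted update, and never revisits it. Their experiments suggest that this rivals or outperforms hand-designed costs and avoids some local minima. Their theorem gives zero training error when some linear map of the features is strongly monotone at the ground truth. It does not describe noisy problems, where even the posterior mean has positive error. They list convergence on test data and the use of momentum as future work.

This paper asks how accurate the learned solver is, compared with the best solver one could design with full knowledge of the problem. For model (1), we show that nothing is lost within the class of first-order methods.

- With momentum, meaning that each regression may reuse the features of earlier stages, the test error of DO converges to the optimal first-order error. This holds for every prior, noise distribution, and spectrum in the model (Thm. 1).
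- Without momentum, the same holds for log-concave models. It also holds for log-concave signals with smooth outlier noise, once $J/p$ exceeds a constant (Thm. 2).

These results do not follow from the regression being able to imitate a message passing step. Message passing applies its denoisers to corrected vectors that behave like the truth plus Gaussian noise. DO bins only its current estimate and its raw residual, which have no such form. We instead prove that the only place where DO can stall is a fixed point of the optimal message passing recursion.

## 2 Related Works

### 2.1 Cost functions in high dimensions

Bean et al. [4] and Advani and Ganguli [5] derived optimal separable costs for Gaussian matrices and log-concave distributions. The representation of a posterior mean as a proximal map, which underlies such costs, appears in Gribonval [6]. Celentano and Montanari [7] showed that convex regularizers can fall strictly short of message passing. Tan, Yang, and Rush [8] prove a lower bound for convex regularizers under rotationally invariant matrices. In these works the optimal cost is computed from known distributions.

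### 2.2 Optimal first-order methods

Approximate message passing (AMP) is analyzed by a conditioning technique of Bolthausen [9] and Bayati and Montanari [10]. Vector AMP (VAMP) extends it to rotationally invariant matrices [11], [13] and to general noise [12]. Memory AMP [14] replaces the matrix inverse of VAMP by a designed combination of past iterates.

For Gaussian matrices, Bayes-optimal AMP is the best first-order method [15], [16], and it attains the Bayes risk outside an explicit hard phase [17]. Dudeja, Liu, and Ma [18] prove a similar optimality result for spiked matrices with invariant noise. Bayes-optimal VAMP has been conjectured to be optimal among efficient algorithms; see [19] for a discussion. Our limit model uses the conditioning technique, and our lower bound follows the approach of [15], [16], [18].

### 2.3 Learning search directions

Cascaded pose regression [2], the supervised descent method [3], and DO [1] fit their updates greedily. Their guarantees assume a weak learner or a monotone map, and do not identify the error under noise.

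Another line of work unrolls AMP into a trainable network [20]. The closest result to ours is by Karan et al. [21]. They prove that layerwise training of such a network matches Bayes-optimal AMP, for Gaussian matrices, Gaussian noise, and regular sub-Gaussian priors. Denoisers learned by score matching have also been inserted into VAMP [22] and generalized AMP [23]. All these methods build the message passing structure into the architecture and learn its components. We show that greedy linear regression reaches the same error without that structure.

## 3 Discriminative Optimization with Momentum

This section describes the problem instances, the features, and the training procedure.

### 3.1 Problem instances

**Assumption 1.** An instance is given by (1), where $p\to\infty$ and $J/p\to\delta\in(0,\infty)$.

*(i)* The entries of $\mathbf x_*$ are i.i.d. with law $P_1$, and those of $\mathbf w$ are i.i.d. with law $P_2$. Both laws have finite positive variance.

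*(ii)* $\mathbf A=\mathbf U\boldsymbol\Sigma\mathbf V^\top$, where $\mathbf U,\mathbf V$ are Haar orthogonal matrices and $\mathbf U,\mathbf V,\mathbf x_*,\mathbf w$ are independent.

*(iii)* The singular values in $\boldsymbol\Sigma$ are deterministic and uniformly bounded. The empirical eigenvalue distribution of $\mathbf A^\top\mathbf A$ converges to a law $\mu$ that is not concentrated at zero.

Matrices with i.i.d. $N(0,1/p)$ entries are covered by conditioning on their singular values.

### 3.2 Features and update rule

Fix $r\ge2$ and an everywhere positive probability density $q$ on $\mathbb R$. At stage $t$, draw $r-1$ fresh independent edges from $q$. They divide the line into $r$ bins, closed on the right. For a vector $\mathbf v$, let $\mathbf K_t(\mathbf v)$ be the matrix whose $r+1$ columns are $\mathbf v$ and the entrywise indicators of the bins.

Given the estimate $\mathbf x_t$ and the residual $\boldsymbol\rho_t=\mathbf y-\mathbf A\mathbf x_t$, the features are
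$$\mathbf H_t=\big[\mathbf K_t(\mathbf x_t),\ \mathbf A^\top\mathbf K_t(\boldsymbol\rho_t)\big].\tag{2}$$
These are the Jacobian-weighted histograms of [1, Sec. 5] for an unknown regularizer and an unknown data penalty. The map is shared across coordinates, as in the denoising experiment of [1]. Our two changes to the features are the linear columns and the random edges.

Starting from $\mathbf x_0=\mathbf 0$, the update is
$$\mathbf x_{t+1}=\mathbf x_t-\mathbf F_t\mathbf d_{t+1}.\tag{3}$$
*Plain DO* uses $\mathbf F_t=\mathbf H_t$. *DO with momentum* uses $\mathbf F_t=[\mathbf H_0,\dots,\mathbf H_t]$.

### 3.3 Learning the maps and solving a new instance

Fix $N\ge1$ training instances and $\lambda>0$. As in [1], each map is a ridge regression:
$$\mathbf d_{t+1}=\arg\min_{\mathbf d}\ \frac1{Np}\sum_{n=1}^N\big\|\mathbf x_*^{(n)}-\mathbf x_t^{(n)}+\mathbf F_t^{(n)}\mathbf d\big\|^2+\lambda\|\mathbf d\|^2.\tag{4}$$
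We update the training instances by (3) and continue to the next stage. A new instance is solved by running (3) with the stored maps and edges.

All instances satisfy Assumption 1 with the same $P_1,P_2,\mu,\delta$. They need not be independent of one another, so they may share the matrix $\mathbf A$.

## 4 Theoretical Analysis

We first define the optimal error, then state the convergence results and relate them to monotonicity and cost functions. The proofs are in the appendix.

### 4.1 The optimal first-order error

**Definition 1.** *(First-order method, cf. [15])* A first-order method starts from $\mathbf y$ and constant vectors, and performs a number of operations that does not depend on $p$. Each operation multiplies an earlier vector by $\mathbf A$ or $\mathbf A^\top$, or applies a fixed Lipschitz function coordinatewise to earlier vectors in the same space. The method may depend on $P_1,P_2,\mu,\delta$.

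For $s\sim P_i$, an independent $Z\sim N(0,1)$, and $\gamma\ge0$, put
$$S=\gamma s+\sqrt\gamma Z,\qquad \eta_i(S)=\mathbb E[s\mid S],\qquad M_i(\gamma)=\mathbb E\big(s-\eta_i(S)\big)^2.$$
We leave the dependence of $\eta_i$ on $\gamma$ implicit. For $\beta=(\beta_1,\beta_2)$ with positive entries, put
$$L_1(\beta)=\int\frac{d\mu(\ell)}{\beta_1+\ell\beta_2},\qquad L_2(\beta)=\frac1\delta\int\frac{\ell\,d\mu(\ell)}{\beta_1+\ell\beta_2}.$$
Let $B_i(\gamma)=1/M_i(\gamma)-\gamma$ and $\Gamma_i(\beta)=1/L_i(\beta)-\beta_i$. Consider the recursion
$$\gamma_i^0=0,\qquad\beta_i^k=B_i(\gamma_i^k),\qquad\gamma_i^{k+1}=\Gamma_i(\beta^k),\qquad i=1,2.\tag{5}$$
Up to its initialization, this is the state evolution of Bayes-optimal VAMP [11], [12]. It is nondecreasing in $k$ by Lemma 1, so we can define
$$m_*=\lim_{k\to\infty}M_1(\gamma_1^k).$$

**Proposition 1.** *(Lower bound)* For the output $\hat{\mathbf x}$ of any first-order method, $\|\hat{\mathbf x}-\mathbf x_*\|^2/p$ converges in probability to a constant that is at least $m_*$.

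### 4.2 Convergence of test error

**Theorem 1. (Optimality of DO with momentum)** Under Assumption 1, fix any $N\ge1$, $\lambda>0$, and $r\ge2$. For almost every sequence of bin edges, there are constants $R_0\ge R_1\ge\cdots$ such that, on a test instance, DO with momentum satisfies
$$\frac1p\|\mathbf x_t-\mathbf x_*\|^2\to R_t\quad\text{in probability for every }t,\qquad\text{and}\qquad\lim_{t\to\infty}R_t=m_*.$$

In words, a number of stages that does not depend on the dimension brings DO within any tolerance of the best first-order method. No convexity, smoothness, or monotonicity is assumed, and (5) may have several fixed points. We note three consequences.

*Bayes optimality.* For Gaussian matrices, $m_*$ is the limiting error of Bayes-optimal AMP [15]. DO therefore attains the Bayes risk wherever AMP does [17].

*Comparison with convex costs.* In the Gaussian models where [7] separates convex regularizers from AMP, DO is strictly more accurate than all of those regularizers, however they are tuned.

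*Exact recovery under outliers.* Suppose $\mu(\{0\})=0$ and $\sup_\gamma\gamma M_2(\gamma)<1-1/\delta$. Since $\Gamma_2(\beta)\ge(\delta-1)\beta_2$, both $\gamma_2^k$ and $\beta_2^k$ grow geometrically. Then $\gamma_1^{k+1}\ge\Gamma_1(\beta_1^0,\beta_2^k)\to\infty$, so the test error tends to zero.

The next result gives conditions under which momentum can be removed.

**Theorem 2. (Optimality of plain DO)** The conclusion of Thm. 1 holds for plain DO if $P_1$ is log-concave and one of the following holds:

*(i)* $P_2$ is log-concave.

*(ii)* $P_2$ has a density $e^{-W}$ with $W\in C^2$ and $W''$ bounded, and $\delta\ge\delta_0$, where $\delta_0$ depends only on $P_2$.

Case *(ii)* includes all finite Gaussian mixtures and all Student distributions of finite variance. The likelihood may therefore be nonconvex and multimodal. The limit equals $m_*$ exactly for each fixed $\delta\ge\delta_0$.

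### 4.3 Relation to monotonicity and cost functions

We call an estimate $X$ of $s$ *calibrated* if $\mathbb E[s\mid X]=X$. When no histogram of $X$ is correlated with the error, $X$ is calibrated. This is a weak property, which even the constant $\mathbb Es$ has. However, one further scalar equation makes it decisive.

**Proposition 2.** *(Calibration and the posterior mean)* Let $s\sim P_i$, $S=\gamma s+\sqrt\gamma Z$, and $\bar X=\eta_i(S)$. Let $X\in L^2$ satisfy $\mathbb E[\bar X\mid X]=X$.

*(i)* $\mathbb E[S(\bar X-X)]\ge0$, with equality only if $X=\bar X$.

*(ii)* If $P_i$ is log-concave, the same holds with $S-\gamma\bar X$ in place of $S$.

The reason is that $x\mapsto\eta_i^{-1}(x)-S$ is strictly monotone at $\bar X$, in the sense of [1], for every distribution. Thus the condition that [1] assumes at the ground truth holds automatically at a posterior mean. We show that a sufficient statistic $S$ lies in the linear span of the past features, for the signal and for the noise. Momentum then supplies the equality in *(i)*, although DO never bins $S$.

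The proof also identifies the cost that DO has implicitly learned. Suppose (5) has a finite limit $\gamma^*$ with positive entries, and define $\varphi_i'(x)=\eta_i^{-1}(x)-\gamma_i^*x$. Eq. (9) in the appendix is the large-$p$ form of the stationarity condition for
$$\sum_l\varphi_1([\mathbf x]_l)+\sum_j\varphi_2([\mathbf y-\mathbf A\mathbf x]_j).$$
These penalties have the form found in [4]–[6], but here they need not be convex.

## 5 Conclusion and Discussions

We showed that greedy ridge regression on residual histograms, with momentum, is an optimal first-order method for noisy high-dimensional linear inverse problems. The effect of the prior, the likelihood, and the Onsager correction is recovered from a single labeled instance.

The results have three limitations. They let $p\to\infty$ before $t\to\infty$, and give no rate in $t$. They concern linear measurements with rotationally invariant matrices, so they do not cover the registration and pose problems of [1]. Finally, we do not know whether plain DO is optimal outside the cases of Thm. 2.

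## Appendix A: Proofs for Theoretical Results

We use two published facts, both only for Prop. 2*(ii)* and Thm. 2.

- **(F1)** A density $e^{-V}$ on $\mathbb R$ with $V-cx^2/2$ convex, $c>0$, has variance at most $1/c$ [24]. If also $V\in C^2(\mathbb R)$ and $V''\le C$, its variance is at least $1/C$, by the Cramér–Rao inequality.
- **(F2)** If $P_i$ has a density, then $\gamma M_i(\gamma)\to1$ as $\gamma\to\infty$ [25].

### A.1 Monotonicity of the recursion

**Lemma 1.** $B_i$ is finite and nondecreasing, with $B_i(0)=1/\mathrm{Var}(P_i)$. $\Gamma_i$ is finite, nonnegative, and nondecreasing in both arguments.

*Proof.* The posterior has the same null sets as $P_i$, so $M_i>0$. An observation with parameter $\gamma+c$ is a sufficient statistic for two independent observations with parameters $\gamma$ and $c$. These give two estimates with uncorrelated errors, of mean squares $M_i(\gamma)$ and $1/c$. Their best convex combination shows that $1/M_i(\gamma+c)\ge1/M_i(\gamma)+c$.

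Next, write $L_i=\int\omega_i\,d\mu_i$, where $\omega_1=1/(\beta_1+\ell\beta_2)$, $\omega_2=\ell\omega_1$, $\mu_1=\mu$, and $\mu_2=\delta^{-1}\mu|_{(0,\infty)}$. Both measures are nonzero and have mass at most one, because $\operatorname{rank}\mathbf A\le J$. Since $\omega_i\le1/\beta_i$, we have $\Gamma_i\ge0$. Since $\partial\omega_i/\partial\beta_i=-\omega_i^2$, Cauchy–Schwarz gives
$$\partial\Gamma_i/\partial\beta_i=L_i^{-2}\int\omega_i^2\,d\mu_i-1\ge0.$$
Monotonicity in the other argument is immediate. ∎

### A.2 A limit model for iterative methods

Put $\mathbf s_1=\mathbf x_*$, $\mathbf s_2=\mathbf w$, $\mathbf Q_1=\mathbf V^\top$, $\mathbf Q_2=\mathbf U^\top$, $n_1=p$, and $n_2=J$. We call the signal space *side 1* and the measurement space *side 2*. A vector on side $i$ is *direct* if it is in the original coordinates, and *spectral* if it is in the coordinates rotated by $\mathbf Q_i$.

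A *program* starts from the direct all-ones vectors and the spectral vector
$$\mathbf Q_2\mathbf y=\boldsymbol\Sigma\mathbf Q_1\mathbf s_1+\mathbf Q_2\mathbf s_2.$$
It appends vectors by the following operations.

1. Form a linear combination of vectors of the same side and kind, with coefficients that converge in probability to constants.
2. Apply a Lipschitz function coordinatewise to direct vectors of one side. The indicator of an interval may also be applied, if its endpoints are not atoms of the input's limit variable, defined below.
3. Multiply a spectral vector by $\boldsymbol\Sigma$ or $\boldsymbol\Sigma^\top$.
4. Rotate a direct vector *forward* by $\mathbf Q_i$, or a spectral vector *backward* by $\mathbf Q_i^\top$.

Every first-order method is a finite program.

**Limit variables.** We attach a random variable to each vector. Direct variables of side $i$ live on a space $\Omega_i$ carrying $s_i\sim P_i$ and independent standard Gaussians. Spectral variables live on a space $\tilde\Omega$ carrying $\tau$, uniform on $[0,\max(1,\delta)]$, and independent standard Gaussians. The variable $\tau$ represents a coordinate index divided by $p$.

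Choose $\sigma=\sigma(\tau)\ge0$ so that $\sigma=0$ for $\tau>\min(1,\delta)$, and $\sigma^2$ has law $\mu$ given $\tau\le1$. Inner products are those of $L^2$. For spectral variables they are taken conditionally on $\tau\le1$ on side 1, and on $\tau\le\delta$ on side 2. Hence
$$\langle a,\sigma b\rangle_1=\delta\langle\sigma a,b\rangle_2.\tag{6}$$

Operations 1 and 2 act on the variables in the obvious way, and operation 3 multiplies by $\sigma$. For rotations, we maintain orthogonal subspaces $\mathcal G_i,\mathcal N_i\subset L^2(\Omega_i)$, initially zero. We also maintain a linear isometry $Q_i$ from $\mathcal S_i=\mathcal G_i\oplus\mathcal N_i$ into the spectral variables of side $i$.

- *Forward rotation of $a$.* Let $a^\perp$ be its component orthogonal to $\mathcal S_i$. If $a^\perp\ne0$, add it to $\mathcal N_i$ and set $Q_ia^\perp=\|a^\perp\|Z$, where $Z$ is an unused Gaussian on $\tilde\Omega$. The output is $Q_ia$.
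- *Backward rotation of $b$.* Let $b^\perp$ be its component orthogonal to $Q_i\mathcal S_i$. If $b^\perp\ne0$, add an unused Gaussian $Z$ on $\Omega_i$ to $\mathcal G_i$ and set $Q_iZ=b^\perp/\|b^\perp\|$. The output is $Q_i^{-1}b$.

Before the program starts, we rotate $s_1$ and $s_2$ forward and set $\tilde y=\sigma Q_1s_1+Q_2s_2$. The hidden variables $s_i$ and $Q_is_i$ do not count as program variables.

By construction, $s_i\in\mathcal N_i$, and $\mathcal G_i$ is a centered Gaussian space independent of $s_i$. Likewise, $Q_1\mathcal N_1$ and $Q_2\mathcal N_2$ are centered Gaussian spaces, independent of each other and of $\tau$.

**Lemma 2.** In a finite program, $\mathbf a^\top\mathbf b/n_i\to\langle a,b\rangle$ in probability for any two vectors of the same side and kind, including $\mathbf s_i$. The joint empirical law of $\mathbf s_i$ and the direct vectors of side $i$ converges in probability to the law of their variables.

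*Proof.* Each variable is given by a formula. Define its *sample* by evaluating that formula coordinatewise on $\mathbf s_i$, the singular values, and independent standard Gaussian vectors. Direct formulas have at most linear growth. Spectral formulas are linear in the Gaussians, with coefficients polynomial in $\sigma$. The law of large numbers therefore gives the claims for samples.

It remains to choose the Gaussian vectors so that each program vector is *close* to its sample, meaning within $o_P(\sqrt p)$. Operations 1 and 3 and Lipschitz functions preserve closeness. Now apply an indicator to $\mathbf a$, whose sample is $\mathbf a'$. For any $\epsilon>0$, the fraction of disagreeing coordinates is at most $\|\mathbf a-\mathbf a'\|^2/(n_i\epsilon^2)$, plus the fraction of entries of $\mathbf a'$ within $\epsilon$ of an endpoint. This vanishes as $p\to\infty$ and then $\epsilon\to0$.

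For rotations, we reveal $\mathbf Q_i$ gradually, as in [9]–[11], [13]. We maintain two properties:

- The action of $\mathbf Q_i$ has been revealed on vectors close to the samples of an orthogonal basis of $\mathcal S_i$. Their images are close to the samples of the image basis.
- Given everything revealed so far, including $\mathbf s_1,\mathbf s_2$ and the Gaussian vectors already used, $\mathbf Q_1$ and $\mathbf Q_2$ are independent and Haar subject to the revealed constraints.

Consider a forward rotation of $a$. Since $\mathbf Q_i$ preserves distances, we may replace the input by its sample. The first property handles the component in $\mathcal S_i$. If $a^\perp=0$, its sample is negligible and we are done.

Otherwise, let $\mathbf v$ be the sample of $a^\perp$ projected off the revealed directions. By the law of large numbers, $\mathbf v$ is close to that sample. Conditionally on the past, $\mathbf Q_i\mathbf v$ is uniform on a sphere in the orthogonal complement of the revealed images. Let $\boldsymbol\Pi$ be the projection onto that complement. Using independent extra randomness, we can write
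$$\mathbf Q_i\mathbf v=\|\mathbf v\|\,\boldsymbol\Pi\mathbf z/\|\boldsymbol\Pi\mathbf z\|,$$
where $\mathbf z$ is standard Gaussian and independent of the past. As $\boldsymbol\Pi$ has bounded corank, this vector is close to $\|a^\perp\|\mathbf z$. Revealing $\mathbf z$ preserves both properties. Backward rotations are symmetric. ∎

### A.3 Proof of Prop. 1

Let $\mathcal O_i$ be the span of the direct program variables of side $i$ that were an input or an output of a rotation. Then $\mathcal S_i=\mathcal O_i+\mathbb Rs_i$. For an infinite program, we take the closures of all these increasing spaces and extend $Q_i$ by continuity.

Let $\hat s_i$ be the orthogonal projection of $s_i$ onto $\mathcal O_i$, and put
$$e_i=s_i-\hat s_i,\qquad m_i=\|e_i\|^2=\langle s_i,e_i\rangle.$$
Write $a=a^G+a^N$ for the decomposition in $\mathcal G_i\oplus\mathcal N_i$. If $m_i>0$, then $\mathcal O_i$ is the orthogonal complement of $e_i$ in $\mathcal S_i$. Also $\langle s_i,e_i^N\rangle=m_i$, so $e_i^N\ne0$. In this case define
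$$\gamma_i=\frac{\|e_i^G\|^2}{m_i^2},\qquad\beta_i=\frac{\|e_i^N\|^2}{m_i^2},\qquad S_i=\gamma_is_i-\frac{e_i^G}{m_i},\qquad\xi_i=\frac{Q_ie_i^N}{m_i\beta_i}.$$
Then $S_i$ has the form $\gamma_is_i+\sqrt{\gamma_i}Z$, and
$$\gamma_i+\beta_i=1/m_i,\qquad\xi_i\sim N(0,1/\beta_i),\qquad\langle Q_ie_i,\xi_i\rangle=m_i.\tag{7}$$

**Lemma 3.** Consider a finite or infinite program.

*(i)* Suppose $m_i>0$. Then $S_i\in\mathcal O_i$. All direct program variables of side $i$ are measurable for a sigma-field $\mathcal F_i$ with $\mathbb E[s_i\mid\mathcal F_i]=\eta_i(S_i)$. In particular, $m_i\ge M_i(\gamma_i)$.

*(ii)* Suppose $m_1,m_2>0$. Every linear combination $b$ of spectral program variables of side $i$ satisfies $\|Q_is_i-b\|^2\ge L_i(\beta)$. In particular, $m_i\ge L_i(\beta)$.

*Proof.* *(i)* Let $\mathcal F_i$ be generated by
$$\mathcal O_i\cap(\mathcal G_i+\mathbb Rs_i)=\big\{g-\langle g,e_i^G\rangle s_i/m_i:\ g\in\mathcal G_i\big\}.\tag{8}$$
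We prove measurability by induction over the operations. Only backward rotations need checking. Their output is $o+cs_i+g$, where $o\in\mathcal O_i$ is a combination of earlier program variables and $g\in\mathcal G_i$. The output lies in $\mathcal O_i$, so $cs_i+g$ belongs to (8).

The space (8) is spanned by $S_i$ and the elements of $\mathcal G_i$ orthogonal to $e_i^G$. The latter are jointly independent of $(s_i,S_i)$, which gives the conditional mean.

*(ii)* Let $\tilde{\mathcal F}$ be generated by $\tau$, $\tilde y$, and the two spaces $Q_i(\mathcal O_i\cap\mathcal N_i)$. The input of a forward rotation is $o+cs_i+a^\perp$, where $Q_io$ is a combination of earlier spectral program variables and $cs_i+a^\perp\in\mathcal O_i\cap\mathcal N_i$. By induction, all spectral program variables are $\tilde{\mathcal F}$-measurable.

The space $Q_i(\mathcal O_i\cap\mathcal N_i)$ is the orthogonal complement of $\xi_i$ in the Gaussian space $Q_i\mathcal N_i$. It contains $Q_is_i-\xi_i$. Hence the only information in $\tilde{\mathcal F}$ about the independent Gaussians $\xi_1,\xi_2$ is the value of $\sigma\xi_1+\xi_2$. The conditional variances of $Q_1s_1$ and $Q_2s_2$ are therefore
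$$\frac1{\beta_1+\sigma^2\beta_2}\qquad\text{and}\qquad\frac{\sigma^2}{\beta_1+\sigma^2\beta_2}.$$
Their averages on the respective sides are $L_1(\beta)$ and $L_2(\beta)$. ∎

**Lemma 4.** After $k$ rotations of a program, $m_i>0$, $\gamma_i\le\gamma_i^k$, and $\beta_i\le\beta_i^k$ for $i=1,2$.

*Proof.* Initially $\gamma_i=0$ and $\beta_i=1/\mathbb Es_i^2\le\beta_i^0$. Suppose the claim holds after $k$ rotations, and the next rotation adds $a$ to $\mathcal O_i$. The other side is unaffected.

*Case 1: $a\in\mathcal S_i$.* Write $a=o+cs_i$ with $o\in\mathcal O_i$, and suppose $c\ne0$. For a forward rotation, $s_i$ would be $\mathcal F_i$-measurable, contradicting $M_i(\gamma_i)>0$. For a backward rotation, $Q_is_i$ would be a combination of spectral program variables, contradicting $L_i(\beta)>0$. Thus $c=0$ and nothing changes.

*Case 2: $a\notin\mathcal S_i$.* The new $\mathcal O_i$ meets the old $\mathcal S_i$ exactly in the old $\mathcal O_i$, so $m_i$ stays positive.

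A forward rotation leaves $\mathcal G_i$ and the space (8) unchanged. These determine $\gamma_i$, which is the largest squared coefficient of $s_i$ in (8) over $\|g\|\le1$. By (7) and Lemmas 1 and 3, the new $\beta_i$ is at most $B_i(\gamma_i)\le\beta_i^k$.

A backward rotation leaves $\mathcal O_i\cap\mathcal N_i$ unchanged. The squared distance from $s_i$ to this space is $1/\beta_i$, so $\beta$ is unchanged. The new $\gamma_i$ is then at most $\Gamma_i(\beta)\le\gamma_i^{k+1}$. ∎

To prove Prop. 1, rotate the output of the method forward, so that its variable lies in $\mathcal O_1$. By Lemmas 2–4, its error converges to a constant that is at least $m_1\ge M_1(\gamma_1)\ge M_1(\gamma_1^k)\ge m_*$. ∎

Passing to the limit, $m_1\ge m_*$ also holds for infinite programs.

### A.4 Proof of Prop. 2

If $\gamma=0$, then $\bar X$ is constant and $X=\bar X$. Let $\gamma>0$, drop the index $i$, and define
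$$F(u)=\log\mathbb E\exp(us-\gamma s^2/2).$$
This function is analytic and satisfies $|F(u)|\le C(1+u^2)$. We have $F'=\eta$, and $F''>0$ is the posterior variance.

On the open interval $\eta(\mathbb R)$, the conjugate $F^*(\eta(u))=u\eta(u)-F(u)$ is strictly convex, has derivative $\eta^{-1}$, and is at least $-F(0)$. Both $\bar X$ and $X=\mathbb E[\bar X\mid X]$ lie in this interval, and $F^*(\bar X)$ is integrable. The tangent inequality gives
$$S(\bar X-X)\ge F^*(\bar X)-F^*(X),$$
strictly wherever $X\ne\bar X$. By conditional Jensen, the right side is integrable and has nonnegative mean. This proves *(i)*.

For *(ii)*, let $\varphi(x)=F^*(x)-\gamma x^2/2$. Then
$$\varphi'(\bar X)=S-\gamma\bar X,\qquad\varphi''(\eta(u))=1/F''(u)-\gamma.$$
By (F1), $F''\le1/\gamma$. The analytic function $F''$ is not identically $1/\gamma$, because $\mathbb EF''(S)=M(\gamma)<1/\gamma$ by Lemma 1. Hence $\varphi$ is strictly convex, and the same argument applies to $\varphi$. ∎

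### A.5 Proof of Thm. 1

The main step is a rigidity property. If the estimates of the signal and the noise are calibrated and together reproduce the measurements, then they are optimal.

**Lemma 5.** Suppose a finite or infinite program satisfies $\mathbb E[s_i\mid\hat s_i]=\hat s_i$ for $i=1,2$, and $Q_2e_2=-\sigma Q_1e_1$. Then $m_1=m_*$.

If moreover $m_1,m_2>0$, then $\hat s_i=\eta_i(S_i)$, $\beta_i=B_i(\gamma_i)$, and $(\gamma,\beta)\ge(\gamma^k,\beta^k)$ entrywise for all $k$. In this case, $G_i=S_i-\gamma_i\hat s_i$ satisfies
$$Q_1G_1=\sigma Q_2G_2.\tag{9}$$

*Proof.* We know that $m_1\ge m_*$, so we may assume $m_1>0$.

Take any side with $m_i>0$, and put $\bar X=\eta_i(S_i)$. Calibration and Lemma 3 give $\mathbb E[\bar X\mid\hat s_i]=\hat s_i$. Since $S_i\in\mathcal O_i$,
$$\mathbb E[S_i(\bar X-\hat s_i)]=\langle S_i,e_i\rangle=0.$$
By Prop. 2*(i)*, $\hat s_i=\bar X$. Thus $m_i=M_i(\gamma_i)$ and $\beta_i=B_i(\gamma_i)$.

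Write $\tilde e=Q_1e_1$, and let $\mathbb E_1$ denote the spectral expectation on side 1.

*Case 1: $m_2>0$.* Put $\omega=\beta_1+\sigma^2\beta_2$ and $\zeta=\beta_1\xi_1-\sigma\beta_2\xi_2$. By (6), (7), and $Q_2e_2=-\sigma\tilde e$,
$$\kappa:=\beta_1m_1+\delta\beta_2m_2=\mathbb E_1[\omega\tilde e^2]=\mathbb E_1[\tilde e\zeta].$$
Also $\mathbb E_1[\zeta^2/\omega]=1$. Therefore
$$0\le\mathbb E_1\big[(\omega\tilde e-\zeta)^2/\omega\big]=1-\kappa.$$
On the other hand, $m_i\ge L_i(\beta)$ and $\beta_1L_1+\delta\beta_2L_2=1$, so $\kappa\ge1$. It follows that $m_i=L_i(\beta)$ on both sides, and that $\omega\tilde e=\zeta$.

Thus $\gamma_i=\Gamma_i(\beta)$, and $(\gamma,\beta)$ is a fixed point of (5). By Lemma 1 and induction, it dominates every $(\gamma^k,\beta^k)$. Finally, $G_i=e_i^N/m_i-\beta_ie_i$, so $Q_iG_i=\beta_i(\xi_i-Q_ie_i)$. This gives $Q_1G_1-\sigma Q_2G_2=\zeta-\omega\tilde e=0$.

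*Case 2: $m_2=0$.* Now $\tilde e$ vanishes where $\sigma>0$. By (7) and Cauchy–Schwarz,
$$m_1=\mathbb E_1[\tilde e\xi_1]\le\sqrt{m_1\,\mu(\{0\})/\beta_1}.$$
Hence $m_1\le L_1(\beta_1,b)$ for every $b>0$, which means $\gamma_1\ge\Gamma_1(\beta_1,b)$. If $\gamma_1\ge\gamma_1^k$, then $\beta_1\ge\beta_1^k$, and taking $b=\beta_2^k$ gives $\gamma_1\ge\gamma_1^{k+1}$.

In both cases $m_1=M_1(\gamma_1)\le M_1(\gamma_1^k)$ for all $k$. ∎

**DO as a program.** At stage $t$, rotate $\mathbf x_t$ forward, form $\mathbf Q_2\mathbf y-\boldsymbol\Sigma\mathbf Q_1\mathbf x_t$, and rotate it backward to obtain $\boldsymbol\rho_t$. Compute each column of $\mathbf A^\top\mathbf K_t(\boldsymbol\rho_t)$ by a forward rotation, a multiplication by $\boldsymbol\Sigma^\top$, and a backward rotation. For the analysis, also rotate the columns of $\mathbf K_t(\mathbf x_t)$ forward.

Let $X_{1,t}$ and $X_{2,t}$ be the variables of $\mathbf x_t$ and $\boldsymbol\rho_t$. Their laws depend only on earlier edges, so almost surely the new edges are not atoms. Lemma 2, applied to each training instance, shows that the coefficients of the quadratic (4) converge. Since $\lambda>0$, $\mathbf d_{t+1}$ converges in probability to the minimizer of the limiting quadratic.

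By induction, both variants of DO are programs, with the same limit variables on training and test instances. The space $\mathcal O_1$ is the closed span of the variables of the columns of all $\mathbf H_t$. The space $\mathcal O_2$ is that of all $\mathbf K_t(\boldsymbol\rho_t)$.

Put $u_{i,t}=s_i-X_{i,t}$. Then $R_t=\|u_{1,t}\|^2$ is the limiting test error, and
$$Q_2u_{2,t}=-\sigma Q_1u_{1,t}.\tag{10}$$

**Lemma 6.** For either variant and almost every sequence of edges:

*(i)* $R_t$ is nonincreasing, and $\langle u_{i,t},X_{i,t}\rangle\to0$.

*(ii)* Every subsequential limit in law $(s,X)$ of $(s_i,X_{i,t})$ satisfies $\mathbb E[s\mid X]=X$.

*(iii)* With momentum, $\langle u_{i,t},a\rangle\to0$ for every $a\in\mathcal O_i$.

*Proof.* Let $h$ be a combination of the features available at stage $t$, with coefficient vector $\mathbf c\ne\mathbf 0$. Comparing the ridge minimizer with the best multiple of $\mathbf c$ gives
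$$R_t-R_{t+1}\ge\frac{\langle u_{1,t},h\rangle^2}{\|h\|^2+\lambda\|\mathbf c\|^2}.\tag{11}$$
The left sides sum to at most $R_0$. With (10), this also bounds $\|X_{i,t}\|$ uniformly in $t$ and in the edges.

A combination $b$ of side-2 columns yields the feature $h=Q_1^{-1}\sigma Q_2b$, which satisfies $\|h\|\le C\|b\|$. By (6) and (10), $\langle u_{1,t},h\rangle=-\delta\langle u_{2,t},b\rangle$. Thus (11) controls correlations on both sides. Applying it to the linear columns proves *(i)*. Applying it to a fixed earlier column proves *(iii)*, by linearity and density.

For *(ii)*, let $C_t(\theta)=\mathbb E[u_{i,t}1\{X_{i,t}\le\theta\}]$, and let $\theta_t$ be the first edge drawn at stage $t$. The indicator at $\theta_t$ is a sum of at most $r$ bin indicators. By (11), $\sum_tC_t(\theta_t)^2$ is bounded by a deterministic constant. The function $C_t$ depends only on earlier edges. Averaging over the edges therefore shows that, almost surely,
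$$\sum_t\int C_t(\theta)^2q(\theta)\,d\theta<\infty.$$
Along a subsequence converging in law, uniform integrability gives $C_t(\theta)\to\mathbb E[(s-X)1\{X\le\theta\}]$ whenever $\theta$ is not an atom of $X$. By Fatou's lemma, this limit is zero for almost every $\theta$. By right-continuity it is zero for every $\theta$, which proves *(ii)*. ∎

We can now finish the proof of Thm. 1. With momentum, $X_{i,t}\in\mathcal O_i$, so Lemma 6*(iii)* shows that $X_{i,t}\to\hat s_i$ weakly in $L^2$. By Lemma 6*(i)*,
$$\|X_{i,t}\|^2=\langle s_i,X_{i,t}\rangle+o(1)\to\|\hat s_i\|^2,$$
so the convergence is strong. Here the linear column plays the role of the rescaling step in relaxed greedy approximation [26].

Lemma 6*(ii)* and (10) now give the hypotheses of Lemma 5. Hence $R_t\to m_1=m_*$. ∎

### A.6 Proof of Thm. 2

**Step 1: The recursion is bounded.** Both laws have densities, so (F2) gives $B_i(\gamma)=o(\gamma)$. Since $\mu$ has bounded support, $\Gamma_i(\beta)\le1/L_i(\beta)\le C(\beta_1+\beta_2)$. Thus
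$$\gamma_1^{k+1}+\gamma_2^{k+1}\le\tfrac12(\gamma_1^k+\gamma_2^k)+C',$$
and (5) has a finite limit $(\gamma^*,\beta^*)$.

By Lemma 4 and (7), every program has $m_i\ge1/(\gamma_i^*+\beta_i^*)>0$. By Lemma 5, DO with momentum attains these bounds on both sides.

**Step 2: Comparison with the momentum limit.** Interleave the two variants in one infinite program. By Lemma 2, this does not change the joint laws of either variant's direct variables. The momentum iterates converge to elements $\bar X_i\in\mathcal O_i$ that attain the bounds of Step 1. Hence $\bar X_i=\hat s_i$ in the joint program, and Lemma 5 applies to that program.

From now on, $X_{i,t}$ denotes the iterates of plain DO. By (10),
$$Q_2(\bar X_2-X_{2,t})=-\sigma Q_1(\bar X_1-X_{1,t}).$$
Together with (6) and (9), this gives
$$\langle G_1,\bar X_1-X_{1,t}\rangle+\delta\langle G_2,\bar X_2-X_{2,t}\rangle=0.$$

Pass to a subsequence along which $(s_i,S_i,X_{i,t})$ converges in law to $(s_i,S_i,X_i)$ on both sides. Products of $X_{i,t}$ with a fixed $L^2$ variable are uniformly integrable. Therefore $\Delta_i=\mathbb E[G_i(\bar X_i-X_i)]$ satisfies
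$$\Delta_1+\delta\Delta_2=0.\tag{12}$$

By Lemma 3, $s_i-\bar X_i$ is orthogonal to every bounded continuous function of $X_{i,t}$, and this passes to the limit. With Lemma 6*(ii)*, we obtain $\mathbb E[\bar X_i\mid X_i]=X_i$. Lemma 6*(i)* also gives
$$\|X_{i,t}\|^2\to\mathbb E[s_iX_i]=\|X_i\|^2.\tag{13}$$

By Prop. 2*(ii)*, $\Delta_1\ge0$, with equality only if $X_1=\bar X_1$. It thus suffices to prove $\Delta_2\ge0$. Indeed, (12) then gives $X_1=\bar X_1$, so $R_t\to m_*$ along the subsequence by (13), and $R_t$ is monotone.

In case *(i)*, $\Delta_2\ge0$ follows from Prop. 2*(ii)*. The remaining steps treat case *(ii)*.

**Step 3: The residual discrepancy is nearly Gaussian.** Assume $\delta>2$, and put $v=\mathrm{Var}(P_2)$. Suppose $a\in\mathcal S_2$ and $Q_2a$ vanishes for $\tau>1$. The Gaussian $Q_2a^N$ is independent of $\tau$, and the event $\tau\le1$ has probability $1/\delta$ on side 2. Applying Cauchy–Schwarz to $\|a^N\|^2=\langle Q_2a,Q_2a^N\rangle$ gives
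$$\|a^N\|\le\|a\|/\sqrt\delta.\tag{14}$$
This applies to $e_2$, to $u_{2,t}$, and to $D_t=X_{2,t}-\bar X_2$.

For $e_2$, it gives $\beta_2m_2\le1/\delta$. Hence
$$\gamma_2\ge(\delta-1)\beta_2\ge(\delta-1)/v.\tag{15}$$
For $u_{2,t}$, Lemma 6*(i)* and $s_2\in\mathcal N_2$ give $\|u_{2,t}\|^2\le\|u_{2,t}\|\|s_2\|/\sqrt\delta+o(1)$. Since $D_t\perp e_2$, we have $\|D_t\|\le\|u_{2,t}\|$, so
$$\limsup_t\|D_t\|^2\le\mathbb Es_2^2/\delta.\tag{16}$$

Let $Y_t$ be the projection of $D_t$ onto the orthogonal complement of $e_2^G$ in $\mathcal G_2$. It is a centered Gaussian independent of $(s_2,S_2)$. We have $\langle D_t,e_2^G\rangle=-\langle D_t^N,e_2^N\rangle$ and $\|e_2^G\|^2\ge(1-1/\delta)m_2$. Thus (14) gives
$$\|D_t-Y_t\|^2=\|D_t^N\|^2+\frac{\langle D_t^N,e_2^N\rangle^2}{\|e_2^G\|^2}\le\frac{\|D_t\|^2}{\delta-1}.$$

Pass to a further subsequence on which $Y_t$ also converges jointly in law, to $Y$. Put $D=X_2-\bar X_2$. By (13), $\|D_t\|\to\|D\|$. Hence $Y$ is a centered Gaussian independent of $\bar X_2$, and
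$$\|D-Y\|^2\le\frac{\|D\|^2}{\delta-1},\qquad\frac{\delta-2}{\delta-1}\|D\|^2\le\|Y\|^2\le\|D\|^2.\tag{17}$$

**Step 4: Positive curvature on average.** Let $|W''|\le\Lambda$. Write $\gamma=\gamma_2$ and $\bar X=\bar X_2$, and take $F$ and $\varphi$ from Sec. A.4 for $P_2$. By (15), $\gamma>\Lambda$ for large $\delta$. Then (F1) gives
$$\frac1{\gamma+\Lambda}\le F''\le\frac1{\gamma-\Lambda}.$$
Thus $\varphi$ is defined on all of $\mathbb R$, and $|\varphi''|\le\Lambda$. Jensen's inequality gives
$$\mathbb E\varphi''(\bar X)\ge1/M_2(\gamma)-\gamma\ge1/v.$$

We next show that the law of $\bar X$ tends to $P_2$ in total variation as $\gamma\to\infty$. We have $\bar X=T_\gamma(s_2+Z/\sqrt\gamma)$, where $T_\gamma(x)=\eta_2(\gamma x)$. The derivative $T_\gamma'$ tends to one uniformly. Both $\bar X$ and $s_2+Z/\sqrt\gamma$ tend to $s_2$ in $L^2$, so $T_\gamma$ tends to the identity locally uniformly. By a change of variables and Scheffé's lemma, the law of $T_\gamma(s_2)$ tends to $P_2$ in total variation. So does the law of $s_2+Z/\sqrt\gamma$, and the claim follows.

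By (15)–(17), the laws of $\bar X$ and $\bar X+Y$ therefore both approach $P_2$ in total variation as $\delta\to\infty$, at a rate depending only on $P_2$. Since $|\varphi''|\le\Lambda$, we have $\mathbb E\varphi''(\bar X+Y)\ge1/(2v)$ for large $\delta$.

Finally, $G_2=\varphi'(\bar X)$, and $\mathbb E[D\mid X_2]=0$ gives $\mathbb E[D\varphi'(X_2)]=0$. Using the Lipschitz bound on $\varphi'$, Gaussian integration by parts, and (17), we obtain
$$\begin{aligned}
\Delta_2&=\mathbb E\big[D\big(\varphi'(\bar X+D)-\varphi'(\bar X)\big)\big]\\
&\ge\mathbb E\big[Y\big(\varphi'(\bar X+Y)-\varphi'(\bar X)\big)\big]-\Lambda\|D-Y\|\big(\|D\|+\|Y\|\big)\\
&\ge\|Y\|^2\,\mathbb E\varphi''(\bar X+Y)-\frac{2\Lambda\|D\|^2}{\sqrt{\delta-1}}\\
&\ge\|D\|^2\left(\frac{\delta-2}{2v(\delta-1)}-\frac{2\Lambda}{\sqrt{\delta-1}}\right).
\end{aligned}$$
The last expression is nonnegative once $\delta$ exceeds a constant depending only on $P_2$. ∎
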